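# Asymmetric Factorization for Contrastive Learning: Can Width Replace the Penalty?

Claude

*Autonomous unpublished manuscript*

## Abstract

A low-rank positive semidefinite (PSD) matrix can be learned with one factor, as $XX^\top$, or with two, as $XY^\top$. General guarantees that the two factors agree require a sufficiently large penalty on $\|X-Y\|_F^2$. Contrastive models such as CLIP use two factors and no penalty, and the gap observed between their factors has been attributed to local minima.

We prove that width can replace the penalty. Consider the expected mini-batch CLIP loss for $n\ge r$ pairs of free unit vectors in $\mathbb R^r$, with $K$ negatives and inverse temperature $\beta$. If $r\ge\max\{16\beta+2,\ C\log^3(2K)\}$, every second-order critical point has $X=Y$, however large $n$ is. Gradient descent therefore converges to equal factors from almost every initialization. The linear dependence on $\beta$ is necessary: for every $r\ge4$ we construct a local minimizer with $Y=-X$ once $\beta$ exceeds a constant multiple of $r$. For pairwise ranking losses on any graph, $r>\beta+2$ suffices.

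## 1 Introduction

Embedding methods represent $n$ items by unit vectors in $\mathbb R^r$, with $r\ll n$, and minimize a convex loss $f$ of their inner products. Let $\mathcal O$ be the set of $n\times r$ matrices with unit rows. One embedding per item gives the symmetric Burer–Monteiro factorization (sBMF) [4],

$$\min_{X\in\mathcal O} f(XX^\top).\tag{1}$$

Two embeddings per item give its asymmetric relaxation (aBMF),

$$\min_{X,Y\in\mathcal O}\ \mathcal F(X,Y;\gamma)=f(XY^\top)+\frac\gamma2\|X-Y\|_F^2,\qquad\gamma\ge0.\tag{2}$$

**Contrastive learning and the missing penalty.** Hu et al. [10] ask how large $\gamma$ must be for such a relaxation to return $X=Y$. A widely used instance takes $\gamma=0$. In CLIP [16], the rows $x_i$ and $y_i$ embed an image and its caption, and each must identify the other within a random batch. Trained models keep the two families apart [13]. This *modality gap* is factor disagreement in (2).

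**Exactness from width.** We show that disagreement cannot survive at a local minimum when $r$ is large compared with the curvature of the loss. The number of items plays no role. For CLIP, the resulting width requirement has the optimal dependence on the temperature, up to a constant.

Table 1: Selected guarantees of factor agreement.

| Work | Setting | Points covered | Requirement |
|---|---|---|---|
| Hu et al. [10] | Convex loss and constraints | Critical points | Spectral bound on $\gamma$ |
| Lu and Steinerberger [14] | Cross-entropy | Global minimizers | $n\le r+1$ |
| Yaras et al. [21] | Cross-entropy | Second-order critical points | $n<r$ |
| Jiang et al. [11], Alcala et al. [2] | Zero-temperature limit | Global minimizers | $n\le2r$ or $r=2$ |
| This paper | Mini-batch CLIP, any $\gamma\ge0$ | Second-order critical points | $r\gtrsim\beta+\log^3(2K)$, any $n\ge r$ |

## 2 Related Work

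Zhu et al. [22] prove factor agreement for symmetric nonnegative matrix factorization under a large penalty, and conjecture that any positive penalty works. Hu et al. [10] extend the penalty bound to transpose-symmetric convex losses and refute the conjecture. Hu [9] refutes it for positive definite data as well, and Yang et al. [19] give related exact-penalty results.

Wang and Isola [18] establish alignment and uniformity for a shared encoder with infinitely many negatives. For two factors and finite $n$, the guarantees in Table 1 without a penalty need $n=O(r)$ or $r=2$. Bangachev et al. [3] treat $n\gg r$ with a trainable temperature. There the infimum is approached as $\beta\to\infty$, and many such configurations have unequal factors.

Liang et al. [13] observe that shifting trained embeddings toward each other can increase the loss. Shi et al. [17] attribute the gap to local minima, using experiments in $\mathbb R^3$. Yaras et al. [20] and Chowers et al. [6] study training dynamics that preserve a gap.

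Our first-order estimate is a spherical version of [10, Lemma 1]. Averaging a Hessian over many directions to gain a factor $1/r$ is a known device in Burer–Monteiro analysis [15]. The new step is a weighting under which the uncontrolled terms in these two estimates cancel.

**Contributions.**

• **Second-order conditions for exactness.** Theorem 1 gives conditions for factor agreement that can hold at $\gamma=0$. For pairwise losses they reduce to $r>\beta+2$.

• **Exactness of the CLIP relaxation.** Theorem 2 gives agreement at all second-order critical points, with no assumption on the initialization or the attained loss.

• **A matching counterexample.** Theorem 3 shows that the width must grow linearly with $\beta$.

**Notation.** Write $Z=XY^\top$, $z_i=Z_{ii}$, $d_i=x_i-y_i$, and $b_i=1-z_i=\frac12\|d_i\|^2$. For $\sigma\in\{+,-\}$, put $Z^+_{ij}=Z_{ij}$ and $Z^-_{ij}=Z_{ji}$. The *margins* are $m^\sigma_{ij}=z_i-Z^\sigma_{ij}$ for $j\ne i$, and $(i,\sigma)$ is their *anchor*. Sums over margins exclude $j=i$. We write $[t]_+=\max(t,0)$ and use $\operatorname{avg}$ for a uniform average. Throughout, $n\ge2$, $r\ge3$, $\beta>0$, and

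$$\alpha=\frac{\beta}{r-2}.$$

## 3 Asymmetric Relaxation for Margin Losses

This section states the exactness results. Appendix A contains all proofs.

### 3.1 Margin Losses

**Definition 1.** *A pair $(X,Y)$ is second-order critical for (2) if the Riemannian gradient of $\mathcal F$ on $\mathcal O\times\mathcal O$ vanishes and its Riemannian Hessian is PSD.*

Every local minimizer is second-order critical. If such a pair has $X=Y$, restriction to the diagonal shows that $X$ is second-order critical for (1).

**Assumption 1.** *The loss is $f(Z)=\Phi(m)$ with $\Phi$ convex and $C^2$. With $P^\sigma_{ij}=-\partial\Phi/\partial m^\sigma_{ij}$: (a) $f(Z^\top)=f(Z)$; (b) $P\ge0$, and $\sum_{\sigma,j}P^\sigma_{ij}>0$ for every $i$; (c) $\nabla^2\Phi\preceq\beta\operatorname{Diag}(P)$.*

We study two families. A *pairwise loss* is

$$f(Z)=\sum_{\sigma,i,j}a_{ij}\,\phi(m^\sigma_{ij}),\tag{3}$$

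where $a_{ij}=a_{ji}\ge0$ is a weighted graph without isolated vertices, and $\phi\in C^2$ satisfies $\phi'<0$ and $0\le\phi''\le\beta|\phi'|$. The logistic and exponential ranking losses are examples. The *CLIP loss* with $K\in\{1,\dots,n-1\}$ negatives is

$$f(Z)=\frac1\beta\sum_{\sigma,i}\mathbb E_J\log\Big(1+\sum_{j\in J}e^{-\beta m^\sigma_{ij}}\Big),\tag{4}$$

where $J$ is a uniform $K$-subset of $[n]\setminus\{i\}$. This is $2n/\beta$ times the expected symmetric InfoNCE loss of a uniform batch of size $K+1$. The full batch is $K=n-1$.

**Proposition 1.** *The losses (3) and (4) satisfy Assumption 1.*

The outgoing and incoming weights of item $i$ are

$$p_i^\sigma=\sum_jP^\sigma_{ij},\qquad p_i=p_i^++p_i^-,\qquad q_i=\sum_{\sigma,j}P^\sigma_{ji}.$$

For (4), $p_i^\sigma$ is the probability that the softmax at anchor $(i,\sigma)$ selects a negative.

### 3.2 Width Bounds for Factor Agreement

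**Theorem 1.** *Under Assumption 1, a second-order critical point of (2) has $X=Y$ if either of the following holds at that point.*

*(a) $\gamma>\frac14\max_i\{(1+\alpha)q_i-(3-\alpha)p_i\}$.*

*(b) For some $\Lambda\ge1$, we have $P^{-\sigma}_{ji}\le\Lambda P^\sigma_{ij}$ whenever $b_i\ge b_j$, and*

$$\alpha+\sqrt{1+4\kappa^2}<2,\qquad\kappa=\frac{\Lambda-1}{\Lambda+1}.$$

**Geometric interpretation.** Moving $x_i$ and $y_i$ toward each other raises their score. It may still fail to lower the loss, because it also raises the scores of nearby negatives. In that case, tilt both vectors toward a common orthogonal direction. This shrinks the competing scores at second order. The curvature of the loss resists the tilt, but it is shared among $r-2$ available directions, so its average cost is only $\alpha$.

**Remark 1.** The bound of Hu et al. [10] assumes convex constraints and, without a strongly convex regularizer, reads $\gamma>\lambda_{\max}(G+G^\top)/4$ for $G=\nabla f(Z)$. A margin loss has $\mathbf 1^\top G\mathbf 1=0$, so this condition cannot hold at $\gamma=0$. The threshold in (a) can be negative.

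**Corollary 1.** *For the pairwise loss (3) with $r>\beta+2$, every second-order critical point has $X=Y$, for every $n$ and every $\gamma\ge0$.*

For CLIP, the softmax normalization allows *hubs*: items whose incoming weight far exceeds their outgoing weight. The main work is to show that second-order criticality prevents them from sustaining a gap. We start with two unconditional estimates.

**Proposition 2.** *For the CLIP loss, every second-order critical point satisfies*

$$\operatorname{avg}_{\sigma,i}p_i^\sigma\le Ke^{-\beta(1-\alpha)},\qquad \frac1n\|X-Y\|_F^2\le4\Big(\alpha+\frac1n\Big).$$

Our main result upgrades these averages to exact agreement.

**Theorem 2.** *There are absolute constants $C_0,C$ with the following property. For the CLIP loss (4) and any $\gamma\ge0$, every second-order critical point of (2) has $X=Y$ in each of these cases:*

*(i) $\alpha\le3/4$ and $\beta(1-\alpha)\ge\log(4nK)$;*

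*(ii) $n\ge r$ and $\beta(1-\sqrt\alpha-2\alpha)\ge\log\big(100K(\beta+2)\big)$;*

*(iii) $n\ge r\ge C_0(\beta+2)^3$.*

*In particular, the conclusion holds whenever*

$$n\ge r\ge\max\{16\beta+2,\ C\log^3(2K)\}.\tag{5}$$

**Remark 2.** CLIP uses batches of $32{,}768$ and caps $\beta$ at $100$ [16]. At these values, case (i) covers $r=512$ for all $n\le10^{29}$. Case (ii) covers $r=768$ with no upper bound on $n$.

### 3.3 A Counterexample at Insufficient Width

Let $U$ have as its rows the normalized roots $(\pm e_a\pm e_b)/\sqrt2$, for $1\le a<b\le r$.

**Theorem 3.** *There is an absolute constant $C_1$ such that, for $r\ge4$, $n=2r(r-1)$, $K=r$, and $\beta\ge C_1(1+\gamma)r$, the pair $(U,-U)$ is a local minimizer of (2) with the CLIP loss.*

At this local minimizer every item ranks its own partner last. For large $r$, the same instance satisfies (5) whenever $\beta\le(r-2)/16$. At $\gamma=0$, exactness is therefore lost at $\beta=\Theta(r)$.

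### 3.4 Convergence with a Fixed Step Size

Let $\Pi$ normalize rows and write $W=(X,Y)$. Riemannian gradient descent is

$$W_{k+1}=\Pi\big(W_k-\tau\operatorname{grad}\mathcal F(W_k)\big).\tag{6}$$

**Corollary 2.** *In any case of Theorem 2, there is $\tau_0>0$ such that, for each $\tau\in(0,\tau_0)$ and almost every $W_0$, iteration (6) converges to $(\bar X,\bar X)$ with $\bar X$ second-order critical for (1).*

## 4 Conclusion

For the contrastive losses studied here, sufficient width makes the asymmetric relaxation exact without a penalty. In the range of Theorem 2, a modality gap cannot be a local minimum of the CLIP loss over free embeddings.

The results assume a fixed temperature and one positive per item, and they give no convergence rate. They are consistent with gaps caused by slow training [6, 20] or by heterogeneous data [5]. We do not know whether the term $\log^3(2K)$ in (5) can be removed, or whether Theorem 3 has a full-batch analogue.

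## A Details for Proofs

The score $Z^\sigma_{ij}=Z^{-\sigma}_{ji}$ enters exactly two margins, whose weights are $P^\sigma_{ij}$ and $P^{-\sigma}_{ji}$. The penalty in (2) equals $\gamma\sum_ib_i$.

### A.1 Proof of Proposition 1

*Proof.* Transposition exchanges the two values of $\sigma$, which gives (a). For (3), the remaining claims follow directly from the conditions on $\phi$.

For (4), fix an anchor and a set $J$, and put

$$\rho_j=\frac{e^{-\beta m_j}}{1+\sum_{l\in J}e^{-\beta m_l}},\qquad j\in J.$$

The corresponding term of $\Phi$ has gradient $-\rho$ and Hessian $\beta(\operatorname{Diag}\rho-\rho\rho^\top)$. This Hessian lies between $0$ and $\beta\operatorname{Diag}\rho$. Averaging over $J$ completes the proof. □

**Lemma 1.** *Under Assumption 1, every second-order critical point satisfies*

$$2b_i(p_i+\gamma)\le\sum_{\sigma,j}\big(P^\sigma_{ij}+P^{-\sigma}_{ji}\big)\big(\alpha-Z^\sigma_{ij}\big)\quad\text{for all }i,\tag{7}$$

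$$4\sum_i(p_i+\gamma)b_i\le\sum_{\sigma,i,j}P^\sigma_{ij}\big(2\sqrt{b_ib_j}+\alpha(b_i+b_j)\big).\tag{8}$$

### A.2 Proof of Lemma 1

*Proof.* Take a unit vector $\xi\perp x_i,y_i$. Move only these two rows, along the geodesics $x_i\cos t+\xi\sin t$ and $y_i\cos t+\xi\sin t$. At $t=0$,

$$\dot z_i=0,\quad\ddot z_i=2b_i,\quad\ddot Z^\sigma_{ij}=-Z^\sigma_{ij},\quad\dot Z^+_{ij}=\langle\xi,y_j\rangle,\quad\dot Z^-_{ij}=\langle\xi,x_j\rangle.$$

By Assumption 1(c),

$$0\le\ddot{\mathcal F}\le-2b_i(p_i+\gamma)+\sum_{\sigma,j}\big(P^\sigma_{ij}+P^{-\sigma}_{ji}\big)\big(\beta(\dot Z^\sigma_{ij})^2-Z^\sigma_{ij}\big).$$

Average over $r-2$ orthonormal choices of $\xi$. Each $(\dot Z^\sigma_{ij})^2$ has average at most $1/(r-2)$, which proves (7).

Next move all rows with tangent velocities $\dot x_i=y_i-z_ix_i$ and $\dot y_i=x_i-z_iy_i$. Since $\langle x_i,x_j\rangle+\langle y_i,y_j\rangle=\langle d_i,d_j\rangle+Z_{ij}+Z_{ji}$, we have

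$$\dot Z=(Z^\top-Z)+N,\qquad N_{ij}=\langle d_i,d_j\rangle+(b_i+b_j)Z_{ij},\qquad N_{ii}=4b_i-2b_i^2.$$

Convexity and transpose symmetry give $\langle\nabla f(Z),Z^\top-Z\rangle\le f(Z^\top)-f(Z)=0$. Hence $\dot{\mathcal F}=0$ implies

$$\sum_i(p_i+\gamma)(4b_i-2b_i^2)\le\sum_{\sigma,i,j}P^\sigma_{ij}\big(\langle d_i,d_j\rangle+(b_i+b_j)Z^\sigma_{ij}\big).$$

Multiplying (7) by $b_i$ and summing gives

$$\sum_i(p_i+\gamma)\,2b_i^2\le\sum_{\sigma,i,j}P^\sigma_{ij}(b_i+b_j)(\alpha-Z^\sigma_{ij}).$$

When these inequalities are added, the terms in $b_i^2$ and in $Z^\sigma_{ij}$ cancel. The bound $\langle d_i,d_j\rangle\le2\sqrt{b_ib_j}$ then yields (8). □

### A.3 Proofs of Theorem 1 and Corollary 1

*Proof.* The right side of (8) is at most $(1+\alpha)\sum_i(p_i+q_i)b_i$. Under (a), $4(p_i+\gamma)>(1+\alpha)(p_i+q_i)$ for every $i$, so all $b_i$ vanish.

For (b), move all terms of (8) to the left and group the two margins that share a score. Label them so that $b_i\ge b_j$, and write $P=P^\sigma_{ij}$ and $P'=P^{-\sigma}_{ji}$. Since $P-P'\ge-\kappa(P+P')$, the group contributes

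$$\begin{aligned}&4(Pb_i+P'b_j)-(P+P')\big(2\sqrt{b_ib_j}+\alpha(b_i+b_j)\big)\\&\quad\ge(P+P')\big((2-\alpha)(b_i+b_j)-2\kappa(b_i-b_j)-2\sqrt{b_ib_j}\big)\\&\quad\ge(P+P')\big(2-\alpha-\sqrt{1+4\kappa^2}\big)(b_i+b_j).\end{aligned}$$

The last step is Cauchy–Schwarz with $(b_i-b_j)^2+4b_ib_j=(b_i+b_j)^2$. Thus (8) forces $p_ib_i=0$, and hence $b_i=0$, for all $i$.

For the pairwise loss, $b_i\ge b_j$ implies $m^\sigma_{ij}\le m^{-\sigma}_{ji}$. Since $-\phi'$ is nonincreasing, (b) holds with $\Lambda=1$ whenever $\alpha<1$. □

From now on, $f$ is the CLIP loss. Put $\pi=K/(n-1)$ and $\psi(t)=t/(1+t)$.

**Lemma 2.** *The following hold at every $(X,Y)$.*

*(a) $(1-p_i^\sigma)\,\pi\psi(e^{-\beta m^\sigma_{ij}})\le P^\sigma_{ij}\le\pi\psi(e^{-\beta m^\sigma_{ij}})$. Consequently, $(1-p_i^\sigma)P^{-\sigma}_{ji}\le P^\sigma_{ij}$ whenever $b_i\ge b_j$.*

*(b) For every $i$ and $M\in\mathbb R$, $\ \sum_{\sigma,j}P^\sigma_{ij}[m^\sigma_{ij}-M]_+\le2Ke^{-\beta M}/(e\beta)$.*

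*(c) For a fixed anchor and set $J$, let $\hat m=-\beta^{-1}\log\operatorname{avg}_{j\in J}e^{-\beta m_j}$. Then $\hat m\le\operatorname{avg}_{j\in J}m_j$ and $\sum_{j\in J}\rho_jm_j\le\hat m\sum_{j\in J}\rho_j$. Moreover, $\sum_{j\in J}\rho_j=\psi(Ke^{-\beta\hat m})$.*

### A.4 Proof of Lemma 2

*Proof.* Fix the anchor. Write $\omega_j=e^{-\beta m_j}$ and $S_J=\sum_{l\in J}\omega_l$. Then

$$P^\sigma_{ij}=\pi\,\mathbb E\frac{\omega_j}{1+\omega_j+S_{J'}},$$

where $J'$ is a uniform $(K-1)$-subset of $[n]\setminus\{i,j\}$. This gives the upper bound in (a).

The fraction is at least $\psi(\omega_j)/(1+S_{J'})$. Couple $J'\subset J$ by deleting $j$ from $J$ if it is present, and a random element otherwise. Then $\mathbb E(1+S_{J'})^{-1}\ge\mathbb E(1+S_J)^{-1}=1-p_i^\sigma$, which gives the lower bound. The consequence follows from $m^\sigma_{ij}\le m^{-\sigma}_{ji}$.

Part (b) follows from $P^\sigma_{ij}\le\pi\omega_j$ and $te^{-\beta t}\le1/(e\beta)$.

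The first inequality in (c) is Jensen's. The second says that the distribution $(\omega_j/S_J)_{j\in J}$ has entropy at most $\log K$. The identity follows from $S_J=Ke^{-\beta\hat m}$. □

### A.5 Proof of Proposition 2

*Proof.* Sum (7) over $i$, drop $\gamma$, and use $Z^\sigma_{ij}+b_i=1-m^\sigma_{ij}$. This gives

$$\sum_{\sigma,i,j}P^\sigma_{ij}\big(m^\sigma_{ij}-(1-\alpha)\big)\ge0.\tag{9}$$

With $M=1-\alpha-1/\beta$, Lemma 2(b) yields the first claim:

$$\sum_ip_i\le\beta\sum_{\sigma,i,j}P^\sigma_{ij}(m^\sigma_{ij}-M)\le2nKe^{-\beta(1-\alpha)}.\tag{10}$$

Let $\mathbb E$ average over anchors and over $J$. Since $\psi$ is increasing, (9) and Lemma 2(c) give

$$0\le\mathbb E\big[\psi(Ke^{-\beta\hat m})(\hat m-1+\alpha)\big]\le\psi(Ke^{-\beta(1-\alpha)})\,\mathbb E[\hat m-1+\alpha].$$

Writing $\bar b,\bar x,\bar y$ for averages over $i$, we obtain

$$1-\alpha\le\mathbb E\hat m\le\operatorname{avg}_{\sigma,i,j}m^\sigma_{ij}=\frac n{n-1}\big(1-\bar b-\langle\bar x,\bar y\rangle\big).\tag{11}$$

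Thus $\bar b+\langle\bar x,\bar y\rangle\le\alpha+1/n$. Jensen's inequality gives $\|\bar x-\bar y\|^2\le2\bar b$, so $\langle\bar x,\bar y\rangle\ge-\bar b/2$. Consequently,

$$\bar b\le2\Big(\alpha+\frac1n\Big),\qquad\frac{\|\bar x\|^2+\|\bar y\|^2}2\le\bar b+\langle\bar x,\bar y\rangle\le\alpha+\frac1n.\tag{12}$$

The second claim follows from $\|X-Y\|_F^2=2n\bar b$. □

### A.6 Proof of Theorem 2

*Proof.* **Case (i).** By (10), every $p_i\le1/2$. Lemma 2(a) then gives the comparison in Theorem 1(b) with $\Lambda=2$. Since $3/4+\sqrt{13}/3<2$, we conclude that $X=Y$.

**Case (ii).** The hypothesis implies $\alpha<1/4$ and $\beta>6$. As in case (i), it suffices to show that every $p_i\le1/2$. Set

$$\theta=\frac1{2\beta+3},\qquad\delta=1-\alpha-\frac1\beta\log\frac{2K}\theta,\qquad T=\{i:p_i>\theta\text{ or }b_i>\delta\}.$$

We show that $T$ is empty. Since $\log25>3.2$, the hypothesis gives

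$$\beta(\alpha+\sqrt\alpha)+3.2\le\beta\delta<\beta.\tag{13}$$

Sum (7) over $i\in T$, and assign each incoming term that originates in $T$ to its origin. This gives $0\le\sum_{i\in T}\Delta_i$, where

$$\Delta_i=-2b_ip_i+\sum_{\sigma,j}P^\sigma_{ij}(\alpha-Z^\sigma_{ij})+\sum_{\sigma,\,j\in T}P^\sigma_{ij}[\alpha-Z^\sigma_{ij}]_++\sum_{\sigma,\,j\notin T}P^{-\sigma}_{ji}[\alpha-Z^\sigma_{ij}]_+.$$

It remains to prove $\Delta_i<0$ for each $i\in T$. Put $M_i=\beta^{-1}\log(2K/p_i)$ and $g_i=M_i-z_i+\alpha$. Then $\alpha-Z^\sigma_{ij}=g_i+m^\sigma_{ij}-M_i$, and Lemma 2(b) gives

$$\sum_{\sigma,j}P^\sigma_{ij}(\alpha-Z^\sigma_{ij})\le p_i\Big(g_i+\frac1{e\beta}\Big),\qquad\sum_{\sigma,j}P^\sigma_{ij}[\alpha-Z^\sigma_{ij}]_+\le p_i\Big([g_i]_++\frac1{e\beta}\Big).\tag{14}$$

*Items with $p_i>\theta$.* Here $g_i\le b_i-\delta$. For $j\notin T$, we have $P^{-\sigma}_{ji}\le\pi e^{\beta(Z^\sigma_{ij}-1+\delta)}$. The last sum in $\Delta_i$ is therefore at most

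$$\frac{2Ke^{\beta(\alpha-1+\delta)}}{e\beta}=\frac\theta{e\beta}<\frac{p_i}{e\beta}.$$

Together with (14) and (13), this gives $\Delta_i\le p_i\big(3/(e\beta)-\delta\big)<0$.

*Items with $p_i\le\theta$ and $b_i>\delta$.* Every $j\notin T$ has $b_j<b_i$. With $\Lambda=(1-\theta)^{-1}=1+1/(2\beta+2)$, Lemma 2(a) and (14) yield

$$\Delta_i\le p_i\Big(-2b_i+(1+\Lambda)\Big([g_i]_++\frac1{e\beta}\Big)\Big).\tag{15}$$

To bound $g_i$, we may assume $\|\bar y\|^2\le\alpha+1/n$, by (12) and the symmetry between $X$ and $Y$. Let $\omega_j=e^{-\beta m^+_{ij}}$, $\bar\psi=\operatorname{avg}_j\psi(\omega_j)$, and $\bar m=\operatorname{avg}_jm^+_{ij}$. Lemma 2(a) gives $K\bar\psi\le\Lambda p_i$, so $\bar\psi\le1/(2\beta+2)$.

Since $\log(1+\omega_j)\le\omega_j\le e^{2\beta}$,

$$\log(1+\omega_j)\le\psi(\omega_j)\big(1+\log(1+\omega_j)\big)\le(2\beta+2)\psi(\omega_j).$$

Averaging the identity $\beta m^+_{ij}=-\log\psi(\omega_j)-\log(1+\omega_j)$ and applying Jensen's inequality gives $\beta\bar m\ge-\log\bar\psi-1$. Hence

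$$\beta M_i\le\log(2\Lambda/\bar\psi)\le\beta\bar m+1+\log(2\Lambda).$$

On the other hand, $n\ge r$ implies

$$\beta\bar m=\frac{\beta n}{n-1}\big(z_i-\langle x_i,\bar y\rangle\big)\le\beta\big(z_i+\sqrt{\alpha+1/n}\big)+2\alpha\le\beta(z_i+\sqrt\alpha)+\frac{\sqrt\alpha}2+2\alpha.$$

Using $\alpha<1/4$ and $\Lambda\le15/14$, we conclude that

$$\beta[g_i]_++1/e\le H:=\beta(\alpha+\sqrt\alpha)+2.9.$$

By (13), $(1+\Lambda)H\le2H+1/2<2\beta\delta<2\beta b_i$. Thus (15) is negative, and $T$ is empty.

**Case (iii).** Let $\eta=(\beta+2)^3/r$. Below, $O(\cdot)$ hides absolute constants, and $o(1)$ tends to zero with $\eta$, uniformly in all other parameters. We show that $q_i\le(2.9+o(1))p_i$ for every $i$. Since $\alpha=o(1)$, Theorem 1(a) then applies for all $\gamma\ge0$ once $\eta$ is small enough.

If $K=1$, the loss is pairwise and Corollary 1 applies. So assume that $k=K-1\ge1$ and that (ii) fails. Because $\beta(\sqrt\alpha+2\alpha)=o(1)$, this gives

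$$e^\beta/k=O(\beta+2),\qquad\text{and hence}\qquad\beta^2/k=O(1).\tag{16}$$

*Step 1: most scaled scores are small.* Put $\zeta^\sigma_{ij}=\beta Z^\sigma_{ij}$. By (12), $\operatorname{avg}_j\zeta^\sigma_{ij}=o(1)$ at every anchor. By (11) and (12), the mean margin is at most $n/(n-1)$. Averaging over anchors and $J$ therefore gives

$$\mathbb E\big[\log\operatorname{avg}_{j\in J}e^{\zeta_j}-\operatorname{avg}_{j\in J}\zeta_j\big]\le\beta\Big(\alpha+\frac1{n-1}\Big)=o(1).$$

By concavity of the logarithm, replacing $J$ with a random two-element subset cannot increase the left side. Thus $\mathbb E\log\cosh((\zeta_j-\zeta_l)/2)=o(1)$ for random distinct $j,l$. Convexity of $\log\cosh$ gives $\mathbb E|\zeta_j-\zeta_l|=o(1)$. Combined with the bound on the anchor means, this yields

$$\operatorname{avg}_{\sigma,i,j}|\zeta^\sigma_{ij}|=o(1).$$

*Step 2: the normalizers are large on average.* Fix $i$. Draw $\sigma$, $j\ne i$, and a $k$-subset $J'\subset[n]\setminus\{i,j\}$ uniformly. Define

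$$\chi=\operatorname{avg}_{l\in J'}\zeta^\sigma_{jl},\qquad R=\frac{e^\beta+k}{e^{\beta z_j}+ke^\chi}.$$

Excluding $i$ changes each anchor mean by $O(\beta/n)$. It multiplies the average of $|\zeta|$ by at most $3$. Hence $\mathbb E[\chi\mid j,\sigma]=o(1)$ and $\mathbb E|\chi|=o(1)$.

The mean $\chi$ of $k$ samples drawn without replacement from a population in $[-\beta,\beta]$ satisfies $\mathbb Ee^{t(\chi-\mathbb E\chi)}\le e^{t^2\beta^2/(2k)}$ for all real $t$ [8]. By (16), $\mathbb E[e^{-2\chi}\mid j,\sigma]=O(1)$. Since $\chi$ is small in probability, Cauchy–Schwarz gives $\mathbb E[e^{-\chi}-1]_+=o(1)$.

If $\beta b_j\le0.01$, then $R\le\max\{e^{0.01},e^{-\chi}\}$. By (12) and Markov's inequality, the remaining indices have frequency $O(\beta(\beta+1)/r)$. For these, (16) gives $R\le O(\beta+2)e^{-\chi}$, so they contribute $O(\eta)$ to $\mathbb ER$. Therefore

$$\mathbb ER\le e^{0.01}+o(1).$$

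*Step 3: there are no hubs.* Let $\epsilon=\beta\alpha=o(1)$ and $p^0=K/(e^\beta+K)$. By (7),

$$q_i+\sum_{\sigma,j}P^\sigma_{ij}(\zeta^\sigma_{ij}-\epsilon)\le\sum_{\sigma,j}P^\sigma_{ji}(1+\epsilon-\zeta^\sigma_{ji}).\tag{17}$$

Jensen's inequality gives $\sum_{l\in J'}e^{\zeta^\sigma_{jl}}\ge ke^\chi$, and so

$$P^\sigma_{ji}\le\frac{\pi e^{\zeta^\sigma_{ji}}\,\mathbb E[R\mid j,\sigma]}{e^\beta+k}.$$

Also, $e^\zeta(1+\epsilon-\zeta)\le e^\epsilon$ and $(e^\beta+K)/(e^\beta+k)\le3/2$. The right side of (17) is thus at most $3e^\epsilon p^0\,\mathbb ER$, which is at most $3.1p^0$ for small $\eta$.

For the outgoing terms, let $g(t)=\psi(Ke^{t-\beta z_i})$. We claim that

$$g(t)(2.9+t)\ge g(0)(1.6+t)\qquad\text{for all }t\in\mathbb R.$$

For $t\ge0$ or $t\le-2.9$, this follows from the monotonicity of $g$. In between, $g(t)\ge g(0)e^t\ge g(0)(t+2)/e$. The claim then holds because $(t+2)(t+2.9)-e(t+1.6)$ has negative discriminant.

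Apply the claim to $t=\log\operatorname{avg}_{j\in J}e^{\zeta^\sigma_{ij}}$, whose expectation is at least $-o(1)$. Lemma 2(c) gives $\sum_{j\in J}\rho_j(2.9+\zeta^\sigma_{ij})\ge g(t)(2.9+t)$. Since $g(0)\ge p^0$, we obtain for small $\eta$

$$\sum_{\sigma,j}P^\sigma_{ij}(2.9+\zeta^\sigma_{ij})\ge2(1.6-o(1))p^0\ge3.1p^0.$$

Comparing with (17) gives $q_i\le(2.9+\epsilon)p_i$, as required.

**Condition (5).** Here $\alpha\le1/16$, so the left side of the inequality in (ii) is at least $5\beta/8$. The right side is at most $\log K+6+\beta/8$, by the tangent bound for the logarithm at $8$. Thus (ii) holds if $\beta\ge2\log K+12$. Otherwise $\beta+2\le21\log(2K)$, and (iii) holds with $C=21^3C_0$. □

For Theorem 3, let $\mathcal R_r$ be the set of rows of $U$. A *motion* assigns vectors $v_u,w_u\perp u$ to each $u\in\mathcal R_r$. Put

$$\Gamma(u,u')=\langle v_u,u'\rangle+\langle u,w_{u'}\rangle,\qquad V=\sum_u\big(\|v_u\|^2+\|w_u\|^2\big).$$

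Let $\mathcal E_0$ be the ordered pairs of roots with disjoint supports, and $\mathcal E_1$ those with inner product $1/2$. Define

$$Q_r=\sum_{\ell=0,1}\Big(\min_c\operatorname{avg}_{\mathcal E_\ell}\big(\Gamma(u,u')-c(u)\big)^2+\min_c\operatorname{avg}_{\mathcal E_\ell}\big(\Gamma(u,u')-c(u')\big)^2\Big),$$

where $c$ ranges over real functions on $\mathcal R_r$. A motion is *pinned* if the $a$-th coordinate $v_u(a)$ vanishes for every $u=(e_a+e_b)/\sqrt2$ with $a<b$. Pinned motions form a linear complement of the rotations $v_u=w_u=\Omega u$, $\Omega^\top=-\Omega$.

**Lemma 3.** *There is an absolute $c_0>0$ such that $nQ_r\ge c_0V/r$ for every $r\ge4$ and every pinned motion.*

Our proof reduces to a small subconfiguration, as Cohn et al. [7] do for the rigidity of root systems with a single factor.

### A.7 Proof of Lemma 3

*Proof.* First let $r=4$ and suppose $Q_4=0$. We show that the motion is a rotation.

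The function $\Gamma$ is constant on each connected component of the bipartite graphs $\mathcal E_0$ and $\mathcal E_1$. In either graph, the neighbors of $u$ sum to a multiple of $u$. Tangency then makes $\Gamma$ sum to zero on each component. Hence $\Gamma=0$ on $\mathcal E_0\cup\mathcal E_1$.

Drop the normalization $1/\sqrt2$. Let $a,b,c,d$ be the four coordinates in any order, and let $s,t,s',t'$ be signs. For $u=se_a+te_b$ and $u'=s'e_c+t'e_d$,

$$s'v_u(c)+t'v_u(d)+s\,w_{u'}(a)+t\,w_{u'}(b)=0.\tag{18}$$

Multiplying by $s'$ and averaging over $s',t'$ shows that $v_u(c)$ is linear in $(s,t)$. The same holds for $w$, so we may write

$$v_u(c)=s\Omega_{ca|b}+t\Omega_{cb|a},\qquad w_u(c)=s\Theta_{ca|b}+t\Theta_{cb|a}.$$

The coefficient of $ss'$ in (18) gives $\Omega_{ca|b}=-\Theta_{ac|d}$.

For $u'=se_a+t'e_c$, the equation $\Gamma=0$ reads

$$s\,v_u(a)+t'v_u(c)+s\,w_{u'}(a)+t\,w_{u'}(b)=0.$$

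Its coefficient of $tt'$ gives $\Omega_{cb|a}=-\Theta_{bc|a}$. The two relations show that the index after the bar is irrelevant. We thus obtain matrices with $\Theta=-\Omega^\top$, taking their diagonals to be zero. The remaining terms give

$$\big(v_u(a)-t\Omega_{ab}\big)+\big(w_{u'}(a)+t'\Omega_{ca}\big)=0.$$

The second bracket does not depend on $(b,t)$, and any two choices of $b$ admit a common $c$. The first bracket is therefore a function $\lambda(a,s)$. It follows that

$$v_u=\Omega u+\lambda(a,s)e_a+\lambda(b,t)e_b,\qquad w_u=-\Omega^\top u-\lambda(a,s)e_a-\lambda(b,t)e_b.$$

Tangency requires $st(\Omega_{ab}+\Omega_{ba})+s\lambda(a,s)+t\lambda(b,t)=0$. The coefficient of $st$ shows that $\Omega$ is skew-symmetric. Applying the remaining identity to three coordinates gives $\lambda=0$. So the motion is a rotation.

The quadratic form $Q_4$ is therefore positive definite on pinned motions. Thus $Q_4\ge c_0\operatorname{avg}_u(\|v_u\|^2+\|w_u\|^2)$ on them, for some $c_0>0$.

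For general $r$, choose a uniform four-element set $I\subset[r]$. Keep the roots supported in $I$, and project their velocities onto $\mathbb R^I$. The result is a pinned motion with the same values of $\Gamma$. All pairs in $\mathcal E_\ell$ are kept with equal probability, and minimizing over $c$ separately for each $I$ can only lower the average. Hence $\mathbb E_IQ_4\le Q_r$.

Given that $u$ is kept, each coordinate lies in $I$ with probability at least $1/r$. Therefore $\mathbb E_IQ_4\ge c_0V/(nr)$. □

### A.8 Proof of Theorem 3

*Proof.* Signed permutations act transitively on the roots and preserve the configuration $(U,-U)$ up to relabeling. The stabilizer of a root fixes only the line through that root. Each row gradient is therefore normal to the sphere, and $(U,-U)$ is critical. Transitivity also shows that all row and column sums of $P^\sigma$ are equal, and hence at most $1$.

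Consider a geodesic along which the row of $X$ located at $u$ has velocity $v_u$, and the row of $Y$ located at $u$ has velocity $w_u$. Scores have first derivatives $\Gamma(u,u')$, and $\dot z_i=0$. The second derivative of a score has absolute value at most $2(\|v_u\|^2+\|w_{u'}\|^2)$. Thus

$$\ddot{\mathcal F}\ge\nabla^2\Phi[\dot m,\dot m]-(8+2\gamma)V.\tag{19}$$

By Section A.1, a given anchor and set $J$ contribute at least $\beta\sum_{\{j,l\}\subset J}\rho_j\rho_l(\dot m_j-\dot m_l)^2$ to the first term. We may assume $\beta\ge r$. Each anchor has $2(r-2)(r-3)$ neighbors in $\mathcal E_0$ and $4(r-2)$ in $\mathcal E_1$. Consider two disjoint events.

*All $r$ negatives are $\mathcal E_0$-neighbors.* Each has $\rho_j\ge1/(r+1)$. The conditional mean contribution is at least $\beta r(r-1)/(r+1)^2$ times the variance of $\Gamma$ over these neighbors.

*Two negatives are $\mathcal E_1$-neighbors and the rest are $\mathcal E_0$-neighbors.* Since $e^{\beta/2}\ge r$, those two have $\rho_j\ge1/3$. The conditional mean contribution is at least $2\beta/9$ times the variance of $\Gamma$ over the $\mathcal E_1$-neighbors.

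Both events have positive probability for every $r\ge4$. As $r\to\infty$, their probabilities tend to $e^{-4}$ and $2e^{-4}$, so they are bounded below by an absolute constant. Summing over anchors gives $\nabla^2\Phi[\dot m,\dot m]\ge c_1\beta nQ_r$ for an absolute $c_1>0$.

For pinned motions, Lemma 3 and (19) now yield

$$\ddot{\mathcal F}\ge\big(c_0c_1\beta/r-8-2\gamma\big)V.$$

The coefficient is positive when $\beta\ge C_1(1+\gamma)r$ with $C_1$ large enough. So $(U,-U)$ is a strict local minimizer on the submanifold obtained by exponentiating pinned motions. By the inverse function theorem, every nearby pair is a rotation of a nearby point on that submanifold. Rotations preserve $\mathcal F$, which proves the theorem. □

### A.9 Proof of Corollary 2

*Proof.* Let $G_\tau$ be the map in (6). It is smooth in $(\tau,W)$ on a compact manifold, and $G_0$ is the identity. For small $\tau$, its differential is therefore invertible everywhere, and

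$$\mathcal F(W_k)-\mathcal F(W_{k+1})\ge\frac\tau2\|\operatorname{grad}\mathcal F(W_k)\|^2\ge\frac12\|\operatorname{grad}\mathcal F(W_k)\|\,\|W_{k+1}-W_k\|.$$

A sequence satisfying these descent inequalities converges if it accumulates at a point near which the objective is analytic [1]. Apply this to $\mathcal F\circ\Pi$, which is analytic near $\mathcal O\times\mathcal O$ and has gradient $\operatorname{grad}\mathcal F$ there. The iterates thus converge to a critical point.

At a critical point, $DG_\tau=I-\tau\operatorname{Hess}\mathcal F$. If the point is not second-order critical, this differential has an eigenvalue greater than $1$. For a $C^1$ map with everywhere invertible differential, the initial points whose orbits converge to such fixed points form a null set [12]. Almost every limit is therefore second-order critical, and Theorem 2 shows that its factors are equal. □
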